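# Sequences in Place of Nets for Compositions and Non-Closed Constraints in Convex Analysis

Claude

*Autonomous unpublished manuscript*

Let $h$ be a proper, convex, lower semicontinuous function on a Banach space $F$. Fitzpatrick and Simons used nets of subgradients of $h$ to describe the subdifferential of $h\circ A$, where $A$ is a continuous linear map from a locally convex space into $F$, and the minimizers of $h$ over a non-closed convex set. We ask for which maps, and which sets, sequences suffice for every $h$. Suppose that the range of $A$ is a proper subspace of $F$, and is analytic or webbed. We prove that sequences suffice exactly when this range is a countable union of weakly compact convex sets and the range of $A^*$ is sequentially dense in the annihilator of $\ker A$. For weak\* convergence and a nonsurjective map with separable range between Banach spaces, this means that $A$ is, modulo its kernel, a weak\*-to-weak continuous map on the dual of a space not containing $\ell^1$. For minimization over a proper analytic or webbed subspace, the first of the two conditions is by itself necessary and sufficient. Thus, in $L^2$ of the circle, sequences suffice for the Lipschitz functions and the real-analytic functions, but not for $C^1$ or $C^\infty$.

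## 1. Introduction

Our starting point is the paper [6] of Fitzpatrick and Simons, which develops the calculus without constraint qualifications of Hiriart-Urruty and Phelps [7]. Two of its results are unusually general. Let $F$ be a real Banach space, and let $h$ belong to $\mathcal{PCLSC}(F)$, the set of proper, convex, lower semicontinuous functions on $F$.

The first result, [6, Theorem 3.3], concerns a continuous linear map $A$ from an *arbitrary* Hausdorff locally convex space $E$ into $F$, and a locally convex topology $\mathcal C$ on $E^*$ whose dual is $E$. It says that $x^*\in\partial(h\circ A)(x)$ exactly when there is a net $(z_\gamma,z_\gamma^*)$ in the graph $G(\partial h)$ such that

$$\left.\begin{array}{c}\|z_\gamma-Ax\|\to0,\quad \langle z_\gamma-Ax,z_\gamma^*\rangle\to0,\quad \operatorname{dist}(z_\gamma,A(E))\|z_\gamma^*\|\to0\\ \text{and}\quad A^*z_\gamma^*\to x^*\text{ in }\mathcal C.\end{array}\right\}\tag{1}$$

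The second, [6, Theorem 8.1], concerns an *arbitrary* convex subset $X$ of $F$. It says that $x\in X\cap\operatorname{dom}h$ minimizes $h$ over $X$ exactly when there is a net in $G(\partial h)$ such that

$$\left.\begin{array}{c}\|z_\gamma-x\|\to0,\quad \langle z_\gamma-x,z_\gamma^*\rangle\to0,\quad \operatorname{dist}(z_\gamma,X)\|z_\gamma^*\|\to0\\ \text{and, for all }v\in X,\quad \liminf_\gamma\langle v-x,z_\gamma^*\rangle\ge0.\end{array}\right\}\tag{2}$$

We fix $A$, or $X$, and ask *when these nets can be replaced by sequences for every $h$*. The answer turns on whether $A(E)$, or $X$, is a countable union of weakly compact convex sets.

The sequential formulas of this kind that we know of assume reflexivity: see Penot [16], Thibault [17], Boţ, Csetnek and Wanka [1], and [6, Remark 5.4], which covers (1) for reflexive $E$ but does not treat (2). The closest negative result is due to Ostrovskii [14, Theorem 2]: the dual of every nonreflexive Banach space contains a convex set whose weak\* closure is not reached by bounded nets. His paper [15] has refinements, and traces the subject back to Banach and Mazurkiewicz. One might therefore expect reflexivity to be the whole answer, and for proper *closed* subspaces it is. In general it is neither necessary nor sufficient. Sequences suffice in (1) for the inclusion of $\ell^1$ in $\ell^2$, while they do not suffice in (2) for many familiar dense subspaces of Hilbert space.

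We treat constraints before compositions, since the main difficulty already occurs for minimization over a subspace. In Section 2, we isolate a property (S) of convex cones, give sufficient conditions for it, and show how to pass from approximate to exact subgradients.

Section 3 contains the central result, Theorem 3.5. It implies that a proper subspace of $F$ which is analytic or webbed has property (S) only if it is a countable union of weakly compact convex sets. The hypothesis "analytic or webbed" is mild: it holds for every continuous linear image of a Fréchet space, an (LF)-space or a Souslin space. Under Martin's axiom for $\aleph_1$, it cannot be omitted. The result is similar in spirit to the theorem of Todorčević and Uzcátegui [18] that a countable Fréchet–Urysohn group with an analytic topology is metrizable, although we do not use that theorem.

In Section 4, we answer the question for (1) when $A(E)$ is proper and is analytic or webbed. The same condition governs the formula for the conjugate of $h\circ A$, and when it fails there is a sublinear counterexample. Theorem 4.3 specializes the answer to weak\* convergence and maps with separable range between Banach spaces.

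In Section 5, we answer the question for (2) when $X$ has an internal point and the subspace parallel to $X$ is proper and is analytic or webbed. The answer applies at every internal point, and at every point if $X$ is relatively closed in its affine hull.

## 2. Sequences of approximate subgradients

Throughout, $F$ is a real Banach space, and a subset of $F$ is called *closed* only if it is closed in $F$. We write $h^*$ for the Fenchel conjugate of $h$, so that $u^*\in\partial_\varepsilon h(x)$ means $h(x)+h^*(u^*)\le\langle x,u^*\rangle+\varepsilon$. In particular, if $h(0)=0$ then $h^*\ge0$ and $\partial_\varepsilon h(0)=\{h^*\le\varepsilon\}$.

We write $\mathcal W_\sigma(F)$ for the family of convex subsets of $F$ that are countable unions of weakly compact convex sets. The convex hull of finitely many weakly compact convex sets is weakly compact. So the union can be taken to be increasing and, in the case of a subspace, its terms can be taken to be absolutely convex.

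A *cone* is a convex set that contains $0$ and is invariant under multiplication by positive scalars. If $T$ is a cone, we call a sequence $(u_k^*)$ in $F^*$ *$T$-positive* if
$$\liminf_k\langle v,u_k^*\rangle\ge0\quad\text{for all }v\in T.$$
For a subspace, this means pointwise convergence to $0$ on $T$.

**Definition 2.1.** A cone $T\subset F$ has *property* (S) if, whenever $h\in\mathcal{PCLSC}(F)$, $h(0)=0$ and $h\ge0$ on $T$, there is a $T$-positive sequence $(u_k^*)$ such that $h^*(u_k^*)\to0$.

**Lemma 2.2.** *Let $K\ni0$ be weakly compact and convex, $h\in\mathcal{PCLSC}(F)$, $h(0)=0$, $h\ge0$ on $K$ and $\varepsilon>0$. Then there exists $u^*\in F^*$ such that $h^*(u^*)\le\varepsilon$ and $u^*\ge-\varepsilon$ on $K$.*

**Proof.** Separate the closed convex set $\operatorname{epi}h$ strictly from the weakly compact convex set $K\times\{-\varepsilon\}$. The hyperplane passes between $(0,0)$ and $(0,-\varepsilon)$, so it is not vertical. Hence there exists $u^*$ such that
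$$\langle z,u^*\rangle-h(z)\le\langle v,u^*\rangle+\varepsilon\qquad(z\in F,\ v\in K).$$
Now take first $v=0$ and then $z=0$. □

**Theorem 2.3.** *A cone $T$ has property* (S) *if $T\in\mathcal W_\sigma(F)$, and also if $T$ is finite dimensional.*

**Proof.** Let $h$ be as in Definition 2.1 and $N:=\{h<0\}$. It is enough to find $Y\in\mathcal W_\sigma(F)$ that contains $T$ and misses $N$. Indeed, we can then write $Y$ as an increasing union of weakly compact convex sets $K_k\ni0$ and apply Lemma 2.2 to $K_k$ with $\varepsilon=1/k$. In the first case we take $Y:=T$.

For the second case, we show by induction on the dimension that every finite dimensional convex set $X$ missing $N$ is contained in some $Y\in\mathcal W_\sigma(F)$ with $Y\subset(\operatorname{aff}X)\setminus N$. If $\operatorname{aff}X$ misses $N$, as it does when $X$ is empty or a point, take $Y:=\operatorname{aff}X$. Otherwise there is a nonconstant affine function $a$ on $\operatorname{aff}X$ with $a\ge0$ on $X$ and $a\le0$ on $N\cap\operatorname{aff}X$. Let $Y'$ be the set that the inductive hypothesis provides for $X\cap\{a=0\}$. Then $Y:=\{a>0\}\cup Y'$ is convex and has the required properties. □

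**Lemma 2.4.** *If a cone $T$ has property* (S) *and $w\in T$, then $T+\mathbb Rw$ has property* (S).

**Proof.** Let $h\in\mathcal{PCLSC}(F)$, $h(0)=0$ and $h\ge0$ on $T+\mathbb Rw$. Put $g(z):=\min_{0\le s\le1}h(z-sw)$. Then $g\in\mathcal{PCLSC}(F)$, $g\le h$, $g\ge0$ on $T$ and $g(0)=g(w)=0$. Choose a $T$-positive sequence with $g^*(u_k^*)\to0$. Both $h^*(u_k^*)$ and $\langle w,u_k^*\rangle$ are at most $g^*(u_k^*)$. Hence both tend to $0$, and the result follows. □

For subspaces, it is enough to test sublinear functions. The proof uses one coordinate to record the size of the error. This is a convex version of a device of Nyikos [11] for topological groups.

**Lemma 2.5.** *Let $X$ be a subspace of $F$. Suppose that, for every sublinear $p\in\mathcal{PCLSC}(F)$ with $p\ge0$ on $X$, some sequence in $\partial p(0)$ tends to $0$ pointwise on $X$. Then $X$ has property* (S).

**Proof.** By Theorem 2.3 we may assume that $X\ne\{0\}$. Fix $v_0\in X$ and $a^*\in F^*$ with $\langle v_0,a^*\rangle=1$. Given $h$ as in Definition 2.1, let
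$$W:=\{u^*+2\varepsilon a^*:\ 0\le\varepsilon\le1,\ h^*(u^*)\le\varepsilon,\ |\langle v_0,u^*\rangle|\le\varepsilon\}.$$
This set is convex. It is weak\* closed because $h^*$ is weak\* lower semicontinuous and $[0,1]$ is compact. Let $p$ be its support function on $F$.

If $v\in X$ and $0<\varepsilon\le1$, Lemma 2.2 with $K:=\operatorname{co}\{v_0,-v_0,v\}$ shows that $W\ne\emptyset$ and $p(v)\ge-\varepsilon+2\varepsilon\langle v,a^*\rangle$. Thus $p\ge0$ on $X$. Since $\partial p(0)=W$, there is a sequence $w_k^*=u_k^*+2\varepsilon_ka^*$ in $W$, with $u_k^*$ and $\varepsilon_k$ as in the definition of $W$, that tends to $0$ pointwise on $X$. Now $\varepsilon_k\le\langle v_0,w_k^*\rangle\to0$. Therefore $h^*(u_k^*)\to0$ and $u_k^*\to0$ pointwise on $X$. □

The last lemma of this section produces exact subgradients. It adapts the renorming in the proof of [6, Theorem 3.3] to a convex set.

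**Lemma 2.6.** *Let $X\subset F$ be convex, $h\in\mathcal{PCLSC}(F)$, $x\in X\cap\operatorname{dom}h$ and $u_k^*\in\partial_{\varepsilon_k}h(x)$, where $0<\varepsilon_k\le1$ and $\varepsilon_k\to0$. Then there exist $(z_k,z_k^*)\in G(\partial h)$ such that*
$$\|z_k-x\|\to0,\qquad\langle z_k-x,z_k^*\rangle\to0,\qquad\operatorname{dist}(z_k,X)\|z_k^*\|\to0$$
*and*
$$\left.\begin{array}{c}z_k^*=\theta_ku_k^*+b_k^*-n_k^*,\quad\text{where}\quad\theta_k\to1,\quad\|b_k^*\|\to0\\ \text{and}\quad\sup_{v\in X}\langle v-x,n_k^*\rangle\le4\sqrt{\varepsilon_k}.\end{array}\right\}\tag{3}$$

**Proof.** We fix $k$ and suppress it. Put $M:=1+\|u^*\|$,
$$g:=h-u^*+M\operatorname{dist}(\cdot,X)\quad\text{and}\quad|||y|||:=\|y\|+|\langle y,u^*\rangle|.$$
Then $g\ge g(x)-\varepsilon+M\operatorname{dist}(\cdot,X)$. Ekeland's principle [4] gives $z$ such that $g(z)\le g(x)$, $|||z-x|||\le\sqrt\varepsilon$, and $z$ minimizes $g+\sqrt\varepsilon\,|||\cdot-z|||$. In particular, $M\operatorname{dist}(z,X)\le\varepsilon$.

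All the summands other than $h$ are continuous. So the exact sum rule gives $z^*\in\partial h(z)$ of the form $z^*=\theta u^*+b^*-n^*$, where $|\theta-1|\le\sqrt\varepsilon$, $\|b^*\|\le\sqrt\varepsilon$, and $n^*$ is a subgradient of $M\operatorname{dist}(\cdot,X)$ at $z$. Thus $\|n^*\|\le M$, and $\langle v-z,n^*\rangle\le0$ for all $v\in X$. It follows that $\|z^*\|\le3M$, and so $\operatorname{dist}(z,X)\|z^*\|\le3\varepsilon$. Next,
$$-2\sqrt\varepsilon\le\langle z-x,u^*\rangle-\varepsilon\le h(z)-h(x)\le\langle z-x,z^*\rangle\le\langle z-x,\theta u^*+b^*\rangle\le2\sqrt\varepsilon.$$
Finally, if $v\in X$ then $\langle v-x,n^*\rangle\le\langle z-x,n^*\rangle=\langle z-x,\theta u^*+b^*-z^*\rangle\le4\sqrt\varepsilon$. □

## 3. Property (S) and weak compactness

We now work towards a converse of the first part of Theorem 2.3. For a cone $T$, we write $L:=T\cap(-T)$ for the largest subspace that it contains. An *$L$-seminorm* is a lower semicontinuous seminorm $\rho\colon F\to[0,\infty]$ that is finite on $L$. A $T$-positive sequence $(u_k^*)$ tends to $0$ pointwise on $L$, so it has an *associated* $L$-seminorm
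$$\rho(z):=\sup_k|\langle z,u_k^*\rangle|.$$
We first record a standard form of the uniform boundedness principle.

**Lemma 3.1.** *If a bounded closed convex set $B$ is covered by closed absolutely convex sets $K_1,K_2,\dots$, then $B\subset mK_n$ for some $m$ and $n$. In particular, an $L$-seminorm is bounded on every bounded closed convex subset of $L$.*

**Proof.** We may assume that $B\ne\emptyset$. By Baire's theorem and the boundedness of $B$, there exist $n$, $b\in B$ and $\delta\in(0,1)$ such that $b+\delta(B-b)\subset K_n$. Then $b\in K_n$ and $\delta B\subset2K_n$. For the last assertion, take $K_n:=\{\rho\le n\}$. □

Property (S) will be used only through the following lemma.

**Lemma 3.2.** *Let the cone $T$ have property* (S).

(a) *Let $Q\subset F\times[0,1]$ be closed and convex, with $(0,0)\in Q$. Suppose that $t=0$ whenever $(z,t)\in Q$ and $z\in T$. Then there exist a $T$-positive sequence $(u_k^*)$ and numbers $M_k\to\infty$ such that*
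$$(z,t)\in Q\quad\Longrightarrow\quad\langle z,u_k^*\rangle\le1-M_k\sqrt t.\tag{4}$$

(b) *If $D$ is a nonempty bounded closed convex set that misses $T$, there is a $T$-positive sequence with $\sup_Du_k^*\to-\infty$.*

**Proof.** (a) Let $h(z):=\inf\{-\sqrt t:(z,t)\in Q\}$, with $\inf\emptyset:=\infty$. This marginal function is convex, and it is lower semicontinuous because $[0,1]$ is compact. Also $h(0)=0$ and $h\ge0$ on $T$. So there is a $T$-positive sequence with $h^*(u_k^*)\le\varepsilon_k$, where $0<\varepsilon_k\le1$ and $\varepsilon_k\to0$. If $(z,t)\in Q$ then $(\varepsilon_kz,\varepsilon_kt)\in Q$, whence
$$\varepsilon_k\langle z,u_k^*\rangle\le\varepsilon_k+h(\varepsilon_kz)\le\varepsilon_k-\sqrt{\varepsilon_kt}.$$
This is (4), with $M_k:=\varepsilon_k^{-1/2}$.

(b) Apply (a) to $Q:=\{(tz,t):z\in D,\ 0\le t\le1\}$, which is closed since $D$ is closed and bounded. □

The construction in the next proof belongs to a classical family of examples on the failure of separation in nonreflexive spaces; compare Klee [9].

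**Lemma 3.3.** *If the cone $T\ne F$ has property* (S), *then every bounded closed convex subset $B$ of $L$ is weakly compact.*

**Proof.** Suppose not. By Šmulian's theorem [3, V.6.2], there is a decreasing sequence of nonempty closed convex sets $B_n\subset B$ with empty intersection. Fix $e\notin T$, and let $D$ be the closed convex hull of $\bigcup_n(B_n+e/n)$.

We claim that $D$ misses $T$. A point of $D$ is the limit of a sequence $b_j+t_je$, where
$$b_j=\sum_n\lambda_{jn}b_{jn}\quad\text{and}\quad t_j=\sum_n\lambda_{jn}/n$$
are finite convex combinations and $b_{jn}\in B_n$. Passing to a subsequence, we have $t_j\to t\ge0$ and $b_j\to b\in B$. For each $m$, we have $\sum_{n<m}\lambda_{jn}\le mt_j$, and so $\operatorname{dist}(b_j,B_m)\le mt_j\operatorname{diam}B$. If $t$ were $0$, then $b$ would belong to every $B_m$. Thus $t>0$. Since $-b\in T$ and $e\notin T$, it follows that $b+te\notin T$, as claimed.

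Let $(u_k^*)$ be given by Lemma 3.2(b). By Lemma 3.1, there exists $c$ such that $|u_k^*|\le c$ on $B$ for all $k$. Hence $\sup_Du_k^*\ge-c+\langle e,u_k^*\rangle/n$ for all $k$ and $n$. Letting $n\to\infty$ gives $\sup_Du_k^*\ge-c$ for all $k$, a contradiction. □

It remains to show that countably many closed convex subsets of $L$ cover $L$. Here we need some regularity. A subspace $L$ of $F$ is *analytic* if it is a continuous image of a Polish space. It is *webbed*, in the sense of De Wilde [2], if there are sets $C_s$, indexed by the finite sequences $s$ of positive integers, with the following two properties:

- $C_\emptyset=L$, and $C_s=\bigcup_nC_{(s,n)}$ for every $s$.
- For each infinite sequence $\sigma$ there exist $r_k>0$ such that $\sum_k\lambda_kx_k$ converges in norm to a point of $L$ whenever $0\le\lambda_k\le r_k$ and $x_k\in C_{\sigma|k}$. (Here $\sigma|k$ consists of the first $k$ terms of $\sigma$.)

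The image in $F$ of a Fréchet space or an (LF)-space under a continuous linear map is webbed, whether or not it is separable; see [2]. The first half of the next proof is the usual kernel argument from Hurewicz-type theorems; see [8] for these.

**Lemma 3.4.** *Let $L$ be an analytic or webbed subspace of $F$ that is not a countable union of closed convex sets. Then there is a nonempty countable family $\mathcal U$ of subsets of $L$ such that*
$$U\in\mathcal U\quad\Longrightarrow\quad\overline{\operatorname{co}}\,U\not\subset L,\tag{5}$$
$$\left.\begin{array}{c}\text{for all }U\in\mathcal U\text{ and all }L\text{-seminorms }\rho,\text{ there exists }V\in\mathcal U\\ \text{such that }V\subset U\text{ and }\rho\text{ is bounded on }V.\end{array}\right\}\tag{6}$$

**Proof.** Call a set *small* if it is covered by countably many closed convex subsets of $L$. Countable unions of small sets are small, and $L$ is not small. No member of $\mathcal U$ will be small, and this gives (5).

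Suppose first that $L=\varphi(P_0)$, with $P_0$ Polish and $\varphi$ continuous. Fix a countable base of $P_0$, and let $O$ be the union of the basic sets whose images are small. Then $\varphi(O)$ is small, so the closed set $P:=P_0\setminus O$ is nonempty. Let $\mathcal U$ consist of the sets $\varphi(N\cap P)$, where $N$ is basic and meets $P$. If such a set were small then $\varphi(N)$ would be small, and $N$ would lie in $O$, which is impossible. To obtain (6), apply Baire's theorem in $N\cap P$ to the closed sets $\{\rho\circ\varphi\le m\}$.

Suppose next that $L$ is webbed, and let $\mathcal U$ consist of those $C_s$ that are not small. If $C_s\in\mathcal U$ then $C_{(s,n)}\in\mathcal U$ for some $n$. So $s$ extends to an infinite sequence $\sigma$ with $C_{\sigma|k}\in\mathcal U$ for all $k$. If (6) failed for $C_s$ and $\rho$, we could choose $x_k\in C_{\sigma|k}$ with $\rho(r_kx_k)>4^k$ for all $k$. Since $r_kx_k\to0$, the set
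$$\Big\{\sum_k\lambda_k2^{-k}r_kx_k:\ \lambda\in[0,1]^{\mathbb N}\Big\}$$
would be a compact convex subset of $L$ on which $\rho$ is unbounded. This contradicts Lemma 3.1. □

We come to the main result. The idea is to choose, from the closed convex hull of each $U\in\mathcal U$, a point outside $L$, and then to find one $L$-seminorm that is infinite at all these points. To use Lemma 3.2(a), we must keep *infinite* positive combinations of the points outside $T$. We achieve this by choosing each point so that the seminorms which exclude its predecessors are finite there.

**Theorem 3.5.** *Let $T\ne F$ be a cone with property* (S), *and suppose that $L:=T\cap(-T)$ is analytic or webbed. Then $L\in\mathcal W_\sigma(F)$.*

**Proof.** By Lemma 3.3, it is enough to prove that $L$ is a countable union of closed convex sets, since we can intersect these with balls. Suppose that it is not, and enumerate the family of Lemma 3.4 as $U_1,U_2,\dots$, with repetitions allowed.

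We construct points $e_n$ and $L$-seminorms $\rho_n$ by induction. Using (6), choose $V_n\in\mathcal U$ such that $V_n\subset U_n$ and $\sum_{j<n}\rho_j$ is bounded on $V_n$. This sum is convex and lower semicontinuous, so it is also bounded on $\overline{\operatorname{co}}\,V_n$. By (5), $\overline{\operatorname{co}}\,V_n$ contains a point outside $L$. Either that point or its negative lies outside $T$. We thus obtain $e_n$ with
$$e_n\notin T,\qquad e_n\in\pm\,\overline{\operatorname{co}}\,U_n\qquad\text{and}\qquad\rho_j(e_n)<\infty\ \text{ for all }j<n.\tag{7}$$
Lemma 3.2(b), with $D:=\{e_n\}$, gives a $T$-positive sequence $(u_{n,k}^*)_k$ such that $\langle e_n,u_{n,k}^*\rangle\to-\infty$ as $k\to\infty$. Let $\rho_n$ be the associated $L$-seminorm. This completes the inductive step.

Choose $\delta_n>0$ such that $\delta_n\big(\|e_n\|+\sum_{j<n}\rho_j(e_n)\big)\le2^{-n}$, and define
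$$Q:=\Big\{\Big(\sum_{n\ge1}\lambda_n\delta_ne_n,\ \sum_{n\ge1}2^{-n}\lambda_n\Big):\ \lambda\in[0,1]^{\mathbb N}\Big\}.$$
This is a compact convex subset of $F\times[0,1]$ containing $(0,0)$. Let $(z,t)\in Q$ with $t>0$, let $\lambda$ represent this point, and let $j$ be the first index with $\lambda_j>0$. Then
$$\langle z,u_{j,k}^*\rangle\le\lambda_j\delta_j\langle e_j,u_{j,k}^*\rangle+\sum_{n>j}\delta_n\rho_j(e_n)\le\lambda_j\delta_j\langle e_j,u_{j,k}^*\rangle+1.$$
The right side tends to $-\infty$ as $k\to\infty$. Since $(u_{j,k}^*)_k$ is $T$-positive, $z\notin T$.

We may therefore apply Lemma 3.2(a) to $Q$. Let $\rho$ be the $L$-seminorm associated with the resulting sequence. Since $(\delta_ne_n,2^{-n})\in Q$, (4) gives $\rho(e_n)=\infty$ for every $n$. On the other hand, by (6), $\rho$ is bounded on some $U_n$, and hence on $\pm\,\overline{\operatorname{co}}\,U_n$. This contradicts (7). □

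Theorem 2.3, Lemma 2.5 and Theorem 3.5 together give a sequential Hahn–Banach theorem and its converse.

**Corollary 3.6.** *Let $X\ne F$ be an analytic or webbed subspace of $F$. Then the conditions (8)–(10) are equivalent:*
$$X\in\mathcal W_\sigma(F).\tag{8}$$
$$X\text{ has property (S)}.\tag{9}$$
$$\left.\begin{array}{c}\text{Every sublinear }p\in\mathcal{PCLSC}(F)\text{ with }p\ge0\text{ on }X\text{ has a sequence of}\\ \text{continuous linear minorants that tends to }0\text{ pointwise on }X.\end{array}\right\}\tag{10}$$

**Proof.** Only (9)$\Longrightarrow$(10) remains. It holds because $\operatorname{dom}p^*=\partial p(0)$ is the set of continuous linear minorants of $p$. □

**Remark 3.7.** Corollary 3.6 cannot be proved in ZFC for arbitrary proper subspaces. Assume Martin's axiom for $\aleph_1$, and let $X\subset\ell^2$ have a Hamel basis $H$ of cardinality $\aleph_1$. An infinite dimensional, absolutely convex, weakly compact set is the unit ball of a Banach space, whose Hamel dimension is at least $2^{\aleph_0}>\aleph_1$. Hence $X\notin\mathcal W_\sigma(\ell^2)$.

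However, a standard diagonalization shows that $X$ has property (S). Given $h$, let $D_n$ be a countable dense subset of $\{h^*\le1/n\}$. For finite $S\subset H$ and $m\ge1$, Lemma 2.2 shows that the set
$$\{(n,d):\ n\ge m,\ d\in D_n,\ |\langle s,d\rangle|<1/m\text{ for all }s\in S\}$$
is infinite. These sets form a filter base of cardinality at most $\aleph_1$ on a countable set. By Martin's axiom, some infinite set is contained, apart from finitely many elements, in each of them. An enumeration of that set gives the required sequence.

## 4. Sequential formulas for precompositions

In this section, $E$ is a Hausdorff locally convex space, $A\colon E\to F$ is continuous and linear, and $\mathcal C$ is a locally convex topology on $E^*$ whose dual is $E$. By the Mackey–Arens theorem, $\mathcal C$ lies between $w(E^*,E)$ and the Mackey topology $m(E^*,E)$. As in [6], we put
$$h^*/A^*(x^*):=\inf\{h^*(u^*):A^*u^*=x^*\}.$$
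We shall use [6, Theorem 2.7]: *if $h\in\mathcal{PCLSC}(F)$ and $h\circ A$ is proper, then $\operatorname{epi}(h\circ A)^*$ is the closure of $\operatorname{epi}h^*/A^*$ in $(E^*,\mathcal C)\times\mathbb R$.*

If $A$ is an open map onto $F$, then $\partial(h\circ A)(x)=A^*\partial h(Ax)$ and constant sequences suffice. This is the case for every surjection from a Fréchet space, so our interest is in maps that are not surjective.

**Theorem 4.1.** *For the conditions below, (11)$\Longrightarrow$(12)$\Longrightarrow$(13)$\Longrightarrow$(14). If $A(E)\ne F$ and $A(E)$ is analytic or webbed, then all four are equivalent.*

$$\left.\begin{array}{c}A(E)\in\mathcal W_\sigma(F),\text{ and every element of }(\ker A)^\perp\\ \text{is the }\mathcal C\text{-limit of a sequence in }A^*(F^*).\end{array}\right\}\tag{11}$$

$$\left.\begin{array}{c}\text{For all }h\in\mathcal{PCLSC}(F)\text{ with }h\circ A\text{ proper, every element of }\operatorname{epi}(h\circ A)^*\\ \text{is the limit in }(E^*,\mathcal C)\times\mathbb R\text{ of a sequence in }\operatorname{epi}h^*/A^*.\end{array}\right\}\tag{12}$$

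$$\left.\begin{array}{c}\text{For all }h\in\mathcal{PCLSC}(F)\text{ with }h\circ A\text{ proper, and all }(x,x^*)\in G(\partial(h\circ A)),\\ \text{there is a sequence in }G(\partial h)\text{ that satisfies (1).}\end{array}\right\}\tag{13}$$

$$\left.\begin{array}{c}\text{For all sublinear }h\in\mathcal{PCLSC}(F),\text{ every element of }\partial(h\circ A)(0)\\ \text{is the }\mathcal C\text{-limit of a sequence in }A^*(\operatorname{dom}h^*).\end{array}\right\}\tag{14}$$

**Proof.** ((11)$\Longrightarrow$(12)) Write $A(E)$ as an increasing union of absolutely convex, weakly compact sets $K_k$. Let $(x^*,\alpha)\in\operatorname{epi}(h\circ A)^*$. Since $h\circ A$ is proper and invariant under translation by $\ker A$, we have $x^*\in(\ker A)^\perp$. So there exist $w_j^*\in F^*$ with $A^*w_j^*\to x^*$ in $\mathcal C$.

Fix $k$, and consider the convex set
$$D_k:=\{h^*\le\alpha+1/k\}-\operatorname{co}\{w_j^*:j\ge k\}.$$
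By [6, Theorem 2.7], $x^*$ is in the weak\* closure of $A^*\{h^*\le\alpha+1/k\}$. Consequently $D_k\ne\emptyset$, and $\inf_{d^*\in D_k}\langle z,d^*\rangle\le0$ for all $z\in A(E)$. Since $K_k$ is weakly compact and convex, the minimax theorem [5] gives
$$\inf_{d^*\in D_k}\max_{z\in K_k}\langle z,d^*\rangle=\max_{z\in K_k}\inf_{d^*\in D_k}\langle z,d^*\rangle\le0.$$
Using the symmetry of $K_k$, we obtain $u_k^*$ and $v_k^*$ such that
$$h^*(u_k^*)\le\alpha+1/k,\qquad v_k^*\in\operatorname{co}\{w_j^*:j\ge k\}\qquad\text{and}\qquad|u_k^*-v_k^*|\le1/k\text{ on }K_k.$$

Since $\mathcal C$ is locally convex, $A^*v_k^*\to x^*$ in $\mathcal C$. If $B\subset E$ is absolutely convex and weakly compact, then so is $A(B)$, and Lemma 3.1 gives $A(B)\subset mK_n$ for some $m$ and $n$. Hence $|A^*(u_k^*-v_k^*)|\le m/k$ on $B$ for all $k\ge n$. Thus $A^*(u_k^*-v_k^*)\to0$ in $m(E^*,E)$, and so in $\mathcal C$. The sequence $(A^*u_k^*,\alpha+1/k)$ is as required.

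((12)$\Longrightarrow$(13)) Apply (12) to $(x^*,\alpha)$, where $\alpha:=\langle x,x^*\rangle-h(Ax)$. We obtain $u_k^*\in F^*$ such that $A^*u_k^*\to x^*$ in $\mathcal C$ and $\limsup_kh^*(u_k^*)\le\alpha$. Then
$$0\le h(Ax)+h^*(u_k^*)-\langle Ax,u_k^*\rangle\to0.$$
After discarding finitely many terms, we can apply Lemma 2.6 at the point $Ax$, with $X:=A(E)$. This gives the first three relations in (1). The functionals $n_k^*$ in (3) are bounded above on the subspace $A(E)$, so they vanish there. Also $A^*b_k^*\to0$ in $m(E^*,E)$, because $A$ maps weakly compact sets to bounded sets. Therefore $A^*z_k^*=\theta_kA^*u_k^*+A^*b_k^*\to x^*$ in $\mathcal C$.

((13)$\Longrightarrow$(14)) Every subgradient of $h$ belongs to $\operatorname{dom}h^*$.

((14)$\Longrightarrow$(11)) Taking $x^*=0$ in (14), we see that $X:=A(E)$ satisfies (10). Under the additional hypotheses, Corollary 3.6 gives $A(E)\in\mathcal W_\sigma(F)$. Now let $h$ be the indicator function of $\{0\}$. Then $\partial(h\circ A)(0)=(\ker A)^\perp$ and $\operatorname{dom}h^*=F^*$, so (14) gives the rest of (11). □

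**Remark 4.2.** Condition (14) places no restriction on the points at which subgradients are taken, so other sequential formulas lie between (13) and (14). This is true of the sequential forms of conditions (15) and (16) of [6]. It is also true of the formula of Hiriart-Urruty and Phelps,
$$\partial(h\circ A)(x)=\bigcap_{\varepsilon>0}\overline{A^*\partial_\varepsilon h(Ax)},$$
with each closure replaced by the set of limits of sequences. Indeed, (1) and the lower semicontinuity of $h$ imply that $z_k^*\in\partial_\varepsilon h(Ax)$ eventually.

For Banach spaces, we can make (11) more concrete by using two classical theorems.

- The Dixmier–Ng theorem [10]: if the closed unit ball of a Banach space is compact in a Hausdorff locally convex topology $\tau$, then the space is canonically the dual of the Banach space of linear functionals that are $\tau$-continuous on the ball.
- The Odell–Rosenthal theorem [12]: a separable Banach space $G$ is weak\* sequentially dense in $G^{**}$ exactly when it has no subspace isomorphic to $\ell^1$.

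**Theorem 4.3.** *Let $E$ be a Banach space, $A(E)$ be separable and different from $F$, and $\mathcal C=w(E^*,E)$. Then (11)–(14) are equivalent to:*
$$\left.\begin{array}{c}\text{There exist a Banach space }G\text{ with no subspace isomorphic to }\ell^1\\ \text{and an injective, weak*-to-weak continuous linear map }J\colon G^*\to F\\ \text{such that }J(G^*)=A(E).\end{array}\right\}\tag{15}$$
*In this case, $E/\ker A$ is isomorphic to $G^*$. If $E$ is separable, with unit ball $B_E$, the conditions are also equivalent to:*
$$\overline{A(B_E)}\text{ is weakly compact and is contained in }A(E).\tag{16}$$

**Proof.** Since $A(E)$ is webbed, (11)–(14) are equivalent. Neither (11) nor (15) changes if we replace $E$ by $E/\ker A$, so we assume that $A$ is injective.

Suppose first that $A(E)\in\mathcal W_\sigma(F)$. By Baire's theorem in $E$, there is an absolutely convex, weakly compact set $K\subset A(E)$ such that $U:=A^{-1}(K)$ is a neighborhood of $0$. The span of $K$ is a Banach space with unit ball $K$, and $A^{-1}$ maps it into $E$ with closed graph. Hence $U$ is bounded, and is the closed unit ball of an equivalent norm on $E$. Moreover, $U$ is compact in the Hausdorff topology $w(E,A^*(F^*))$. The Dixmier–Ng theorem gives $E=G^*$ with $A^*(F^*)\subset G$, so that $A$ is weak\*-to-weak continuous. We have obtained all of (15) except the assertion about $\ell^1$.

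Conversely, let $G$ and $J$ be as in (15), except that $G$ may contain $\ell^1$. By the closed graph theorem, $A^{-1}J$ is an isomorphism, so we may identify $E$ with $G^*$ and $A$ with $J$. Now $A$ maps the weak\* compact ball of $G^*$ homeomorphically onto a weakly compact set. Thus $A(E)\in\mathcal W_\sigma(F)$. Weakly compact subsets of a separable Banach space are metrizable, so $G$ is separable. Since $A$ is injective, $A^*(F^*)$ is a norm dense subspace of $G$. The second part of (11) therefore says that $G$ is weak\* sequentially dense in $G^{**}$. By the Odell–Rosenthal theorem, this holds exactly when $G$ does not contain $\ell^1$. Together with the preceding paragraph, this proves (11)$\iff$(15).

Finally, if $E$ is separable then so is $G^*$, and $G$ cannot contain $\ell^1$. So (11) reduces to $A(E)\in\mathcal W_\sigma(F)$, which is equivalent to (16) by Baire's theorem. □

**Example 4.4.** Let $\mathcal C=w(E^*,E)$. The inclusion of $\ell^1$ in $\ell^2$ satisfies (16), so sequences suffice for it. Now define $A\colon E\to\ell^2$ by $A(\lambda_n):=(2^{-n}\lambda_n)$. Sequences suffice if $E=\ell^p$ with $1\le p<\infty$. They do not suffice if $E=c_0$, where the first part of (11) fails, or if $E=\ell^\infty$, where the second part fails.

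**Remark 4.5.** The formulas with nets hold for every $\mathcal C$, but for sequences the choice matters. Let $E=G^*$ be any infinite dimensional separable dual space. Let $(g_n)$ be dense in the unit ball of $G$, and put $Ax:=(2^{-n}\langle g_n,x\rangle)\in\ell^2$. This map is compact, and hence not surjective. By Theorem 4.3, sequences suffice for $w(E^*,E)$.

Now take $E$ isomorphic to the James space. Since $E$ does not contain $\ell^1$, every $m(E^*,E)$-convergent sequence converges in norm, by Ørno's theorem [13]. Limits of such sequences in $A^*(F^*)$ lie in $G\ne E^*$. So (11) fails for $m(E^*,E)$.

**Remark 4.6.** There is no corresponding obstruction for marginal functions: the nets in [6, Theorem 6.2] can always be taken to be sequences. If one takes $\alpha=\beta=1/k$ in the proof given there, the points constructed do not depend on the seminorm $q$, and the estimates in that proof give all the required limits. This is one more way in which the duality between precomposition and marginalization breaks down.

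## 5. Sequential conditions for constrained minima

Let $X\subset F$ be convex and $x\in X$. We say that *sequences suffice for $X$ at $x$* if, whenever $h\in\mathcal{PCLSC}(F)$ and $h(x)=\min_Xh\in\mathbb R$, there is a sequence in $G(\partial h)$ that satisfies (2). We write
$$T_x:=\bigcup_{m\ge1}m(X-x)\qquad\text{and}\qquad V:=\operatorname{span}(X-X).$$
The point $x$ is an *internal point* of $X$ if $T_x=V$. This is a purely algebraic condition, and it holds at every point of an affine set.

**Lemma 5.1.** *Sequences suffice for $X$ at $x$ if, and only if, $T_x$ has property* (S).

**Proof.** We may suppose that $x=0$, and consider only functions with $h(0)=0$. By convexity, $h\ge0$ on $X$ exactly when $h\ge0$ on $T_0$.

If a sequence satisfies (2), then $(z_k^*)$ is $T_0$-positive. Also $0\le h^*(z_k^*)=\langle z_k,z_k^*\rangle-h(z_k)$, and this tends to $0$ by the lower semicontinuity of $h$.

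Conversely, let $(u_k^*)$ be $T_0$-positive, with $h^*(u_k^*)\to0$. Lemma 2.6, applied to a tail of this sequence, gives the first three relations in (2). The fourth follows from (3). □

**Theorem 5.2.** *Let $X$ be a nonempty convex subset of $F$.*

(a) *If $X\in\mathcal W_\sigma(F)$, or $X$ is finite dimensional, then sequences suffice for $X$ at every point.*

(b) *Suppose that $X$ has an internal point, that $V\ne F$, and that $V$ is analytic or webbed. Then the conditions (17)–(19) are equivalent:*
$$V\in\mathcal W_\sigma(F).\tag{17}$$
$$\text{Sequences suffice for }X\text{ at every internal point.}\tag{18}$$
$$\text{Sequences suffice for }X\text{ at some point.}\tag{19}$$
*If, further, $X$ is relatively closed in its affine hull, these conditions hold exactly when sequences suffice for $X$ at every point.*

**Proof.** (a) The cone $T_x$ belongs to $\mathcal W_\sigma(F)$ or is finite dimensional. Apply Theorem 2.3 and Lemma 5.1.

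(b) The same two results give (17)$\Longrightarrow$(18), and (18)$\Longrightarrow$(19) is clear. Suppose that sequences suffice at $x$, and let $w$ be an internal point. Then
$$V=T_w\subset T_x+\mathbb R(w-x)\subset V.$$
By Lemmas 5.1 and 2.4, $V$ has property (S), so Corollary 3.6 gives (17).

Finally, let $X$ be relatively closed in $w+V$, and let $V=\bigcup_nK_n$ with each $K_n$ weakly compact and convex. Then $X=\bigcup_n\big(\overline X\cap(w+K_n)\big)\in\mathcal W_\sigma(F)$, and (a) applies. □

**Example 5.3.** Let $F$ be $L^2$ of the circle. The following subspaces belong to $\mathcal W_\sigma(F)$, because their usual unit balls are bounded and closed in $F$: the space $L^\infty$, the Hölder and Lipschitz spaces, the functions of bounded variation, and $W^{k,p}$ for $k\ge1$ and $1<p\le\infty$. So does the space of real-analytic functions, which is the union of the compact convex sets
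$$\{v:\ |\widehat v(j)|\le ne^{-|j|/n}\text{ for all }j\in\mathbb Z\}\qquad(n\ge1).$$

The webbed subspaces $C^k$ $(0\le k\le\infty)$ and $W^{1,1}$ do not belong to $\mathcal W_\sigma(F)$. If one of them did, then by Baire's theorem it would contain the $L^2$-closure of a neighborhood of $0$ for its own Fréchet topology. Mollification rules this out. For $C^k$ with $k$ finite, such a closure absorbs every function in $W^{k,\infty}$. For $C^\infty$, it absorbs every function in some $W^{m,\infty}$. For $W^{1,1}$, it absorbs every function of bounded variation.

For instance, sequences suffice at every point of the set of nonnegative Lipschitz functions, and at no point of the set of nonnegative $C^1$ functions. (The constant $1$ is an internal point of both.)

Our last example shows that sequences can fail even when the constraint set lies inside $\operatorname{dom}h$.

**Example 5.4.** Let $F:=L^2[0,1]$, and let $X$ be the space of step functions. For $u\in F$, put $Iu(t):=\int_0^tu$. Let $h$ be the support function of the closed convex set
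$$W:=\Big\{u\in F:\ 0\le Iu\le1,\ \int_0^1Iu\ge\tfrac12\Big\}.$$
For a step function $v$, the pairing $\langle v,u\rangle$ is a fixed linear combination of finitely many values of $Iu$. So $h$ is finite on $X$. For any finite subset of $[0,1]$, there exists $u\in W$ such that $Iu$ vanishes on that subset. Hence $h\ge0=h(0)$ on $X$.

All the subgradients of $h$ belong to $W$. If a sequence $(u_k)$ in $W$ tended to $0$ pointwise on $X$, then $Iu_k$ would tend to $0$ pointwise on $[0,1]$. Dominated convergence would then contradict $\int_0^1Iu_k\ge\frac12$. Thus no sequence satisfies (2) at $x=0$.

**Remark 5.5.** We do not have a characterization for every convex set at every point. Whenever $T_x\ne F$ and $T_x\cap(-T_x)$ is analytic or webbed, Theorem 3.5 gives the necessary condition $T_x\cap(-T_x)\in\mathcal W_\sigma(F)$. The sufficient condition $T_x\in\mathcal W_\sigma(F)$ is not necessary. Indeed, an open circular cone in $\mathbb R^3$, together with its vertex and any family of its boundary rays, has property (S) by Theorem 2.3, and need not be $\sigma$-compact.
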